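# Multi-Fidelity Quantile Regression on an Unknown Response Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The local quantile link of Liu and Zhang (2026) expresses a high-fidelity (HF) quantile as a low-fidelity (LF) quantile at a shifted level. It presumes that both fidelities are reported on one scale. We ask at how many distinct covariate values, or *sites*, the HF experiment must be run when the scales differ by an unknown increasing map. We take a location–scale LF model, a covariate-free level, and $n$ replicates per site. With heteroscedastic LF noise, three sites in general position give the rate $n^{-1/2}$ at new covariate values. With homoscedastic noise, we determine the minimax rate for every design and every $n$, and it is governed by Diophantine approximation of the LF means. Two sites, or equally spaced sites, admit no consistent estimator. Three sites never beat $\sqrt{\log n/n}$, and the golden section attains this rate. Almost every choice of four sites gives $n^{-1/2}$.

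## 1 Introduction

A docking program and a binding assay may rank compounds alike, but one returns a score and the other a concentration. The conversion between them is unknown and need not be linear. Moreover, making a new compound can cost much more than repeating an assay. HF data then consist of replicates at a few covariate values, while predictions are wanted everywhere else.

Liu and Zhang (2026) introduced multi-fidelity quantile regression (MFQR), based on the link $Q^H(\tau\mid x)=Q^L(u_\tau(x)\mid x)$. Their wrapper estimator learns the level function from the pseudo-responses $F^L(Y^H\mid X)$. In their informative regime the level does not depend on $x$, so replicates at one site determine it.

The pseudo-response inserts an HF measurement into the LF distribution function, which requires a common scale. Without one, a discrepancy between the fidelities can come from a change of level or from a change of scale, and one site cannot separate the two. We determine how many sites can, and where they should be.

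### 1.1 Overview

We add the unknown scale to the link.

**Assumption 1 (Two-Sided Quantile Link).** There are increasing homeomorphisms $T$ of $\mathbb R$ and $\tau\mapsto u_\tau$ of $(0,1)$ such that, for all $\tau$ and $x$,
$$Q^H(\tau\mid x)=T\big(Q^L(u_\tau\mid x)\big).$$

Both maps are unknown, and $T$ need not be smooth. Let the LF response have location $\mu(x)$ and scale $\sigma(x)$. We prove the following minimax rates for the HF quantile at a new covariate value.

| LF noise | HF sites | Minimax rate |
|---|---|---|
| homoscedastic | two, or any number equally spaced in $\mu$ | no consistency |
| homoscedastic | three, best placement | $\sqrt{\log n/n}$ |
| homoscedastic | four or more, almost every placement | $n^{-1/2}$ |
| heteroscedastic | three, not collinear in the $(\mu,\sigma)$ plane | $n^{-1/2}$ |

The first three rows follow from one formula, Theorem 1, whose constants are uniform over designs.

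Section 2 discusses earlier work. Section 3 constructs the estimator and treats homoscedastic noise. Section 4 treats heteroscedastic noise. The longer proofs are in Appendix A.

## 2 Related Work

Our problem draws on multi-fidelity modeling, transformation models, identification with discrete instruments, and inverse problems with small divisors.

Kennedy and O'Hagan (2000) relate the fidelities by a rescaling plus a discrepancy, and Perdikaris et al. (2017) allow nonlinear maps. Quantile-to-quantile maps on the response scale appear in Athey and Imbens (2006) and Givens et al. (2024). Liu and Zhang (2026) act on the probability scale instead, and their rates assume a covariate density bounded below. Assumption 1 combines the two kinds of distortion.

With homoscedastic noise, our model is a transformation model with unknown transformation and unknown error law. Root-$n$ estimators are given by Horowitz (1996), Ye and Duan (1997), Chen (2002) and Chiappori et al. (2015). All use a continuously distributed covariate. We show that four support points suffice for this rate and that three do not.

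The closest work on finitely many covariate values concerns identification. Levine (1970) used groups of transformations to study when curves can be made parallel. D'Haultfœuille and Février (2015) and Torgovitsky (2015) identify triangular models with discrete instruments by iterating quantile–quantile maps. The former use the group generated by these maps, and obtain identification from dense orbits when the distribution functions do not cross. Ishihara (2019) exhibits the periodic obstruction for two non-crossing distributions. We take from this literature the group viewpoint and the roles of crossing and irrationality. To our knowledge, the minimax rates below, and the gap between three and four sites, are new.

Small divisors are classical in the conjugacy of circle maps (Arnold, 1961). In statistics they govern boxcar deconvolution (Johnstone and Raimondo, 2004), where several channels help (De Canditiis and Pensky, 2006). Those inverse problems are linear with a known operator. Ours is nonlinear, and the coordinate that diagonalizes it is itself the unknown. For three sites, our Diophantine sum also describes the $L^2$ discrepancy of lattices (Davenport, 1956; Borda, 2021). The estimates of that sum used in Corollary 1 are classical.

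## 3 MFQR on an unknown scale

Let $Y^L=\mu(x)+\sigma(x)W^L$, where $W^L$ has a continuous, strictly increasing CDF $G_L$. Assumption 1 then says that, given $X=x$,
$$Y^H\overset{d}{=}T\big(\mu(x)+\sigma(x)W\big),\qquad W\sim G,\qquad G^{-1}(\tau)=G_L^{-1}(u_\tau).\tag{1}$$
Learning the level function is thus the same as learning $G$. For $T=\mathrm{id}$, this is the structural model of Liu and Zhang with constant distortion.

We observe independent HF responses $Y_{j1},\dots,Y_{jn}$ at each of $k\ge2$ sites $x_j$. Let $F_j,Q_j$ be the HF distribution and quantile functions at $x_j$, and $\hat F_j,\hat Q_j$ their empirical versions. Write $\mu_j=\mu(x_j)$ and $\sigma_j=\sigma(x_j)$. Absorbing an affine map into $T$, we take $(\mu_1,\sigma_1)=(0,1)$. The functions $\mu$ and $\sigma$ are treated as known, except in Corollary 2.

**Assumption 2.** For some $\beta\ge2$, $G$ belongs to the class $\mathcal G$ of CDFs with $\beta$-Hölder norm at most $B$ whose densities satisfy
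$$B^{-1}\exp(-Bw^2)\le g(w)\le B/(1+w^2),\qquad w\in\mathbb R.$$

For large $B$, this covers Gaussian, logistic and Student-$t$ laws with at least one degree of freedom, and Laplace laws when $\beta=2$. We fix $\tau\in(0,1)$ and $\eta\in(0,1/4)$, and take $B$ larger than a constant $B_0(\beta,\tau)\geq 1$.

Since $T$ is arbitrary, we judge an estimate $\hat q$ of $q_\tau(x)=Q^H(\tau\mid x)$ by its conditional coverage error
$$\ell(\hat q,x)=|F^H(\hat q\mid x)-\tau|.$$

### 3.1 The reverse wrapper estimator

The unknown scale cancels when HF sites are compared with each other. Define the probability–probability curves $R_j=F_j\circ Q_1$ and the affine maps $\phi_j(z)=(z-\mu_j)/\sigma_j$.

**Proposition 1.** *Under (1), $R_j\circ G=G\circ\phi_j$ for every $j$, and*
$$q_\tau(x)=Q_1\big(v_\tau(x)\big),\qquad v_\tau(x)=G\big(\mu(x)+\sigma(x)G^{-1}(\tau)\big).$$

*Proof.* By (1), $F_j=G\circ\phi_j\circ T^{-1}$, $Q_1=T\circ G^{-1}$ and $q_\tau(x)=T(\mu(x)+\sigma(x)G^{-1}(\tau))$. Both claims follow by composition. ∎

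This reverses the original wrapper. The target is now a quantile of the *HF* distribution at one site, taken at a covariate-dependent level.

**Algorithm 1 (Reverse wrapper).**

1. Compute $\hat R_j=\hat F_j\circ\hat Q_1$ for $j=2,\dots,k$.
2. Choose a CDF $\hat G$ that nearly solves $\hat R_j\circ\hat G=\hat G\circ\phi_j$, in the sense of (5) or (6) below. If there is none, choose any member of $\mathcal G$.
3. Return $\hat q=\hat Q_1\big(\hat G(\mu(x)+\sigma(x)\hat G^{-1}(\tau))\big)$.

Step 2 uses only the ranks of the pooled sample, so the choice raises no measurability issue.

### 3.2 Why the arithmetic of the sites matters

For the rest of Section 3, let $\sigma\equiv1$. We label the sites and choose the LF unit so that $\mu_1=0$, $\mu_2=1$ and $\mu_3,\dots,\mu_k\in[0,1]$. Assumption 2 refers to this unit. The target has $t=\mu(x)\in[0,1]$.

The *minimax error* $\mathcal R_n$ is the infimum of all $\varepsilon$ for which some estimator satisfies $\mathbb P\{\ell(\hat q,x)>\varepsilon\}\le\eta$ for every $T$, every $G\in\mathcal G$ and every $t\in[0,1]$.

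To see the obstacle, compose both $T$ and $G$ with $\mathrm{id}+h$. Site $j$ notices this change only through
$$D_jh(z)=h(z)-h(z-\mu_j).$$
If $h$ is a sinusoid of integer frequency $m$, sites 1 and 2 notice nothing. The other sites notice little when every $m\mu_j$ is close to an integer.

Accordingly, let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$, and set
$$d_m=\max_j\langle m\mu_j\rangle,\qquad \Sigma(M)^2=\sum_{1\le m<M}\frac1{m^2d_m^2}\in[0,\infty],$$
$$M_n=\max\{M\in\mathbb N: M^\beta\Sigma(M)\le\sqrt n\},\qquad \varepsilon_n=M_n^{-\beta}.$$
Since $\Sigma(1)=0$ and $\Sigma(2)\ge2$, we have
$$1\le M_n^2\le M_n^\beta\le\sqrt n,\qquad \Sigma(M_n)\le\sqrt n\,\varepsilon_n.\tag{2}$$
For $M>M_n$ we have $\Sigma(M)/\sqrt n>(M_n+1)^{-\beta}\ge2^{-\beta}\varepsilon_n$. Therefore
$$\varepsilon_n\asymp\inf_{M\in\mathbb N}\Big\{\frac{\Sigma(M)}{\sqrt n}+M^{-\beta}\Big\}.\tag{3}$$

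**Theorem 1.** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $(k,\beta,B,\tau,\eta)$, such that for every $n$ and all $\mu_3,\dots,\mu_k\in[0,1]$,*
$$c\,\varepsilon_n\le\mathcal R_n\le C\,\varepsilon_n .$$
*Algorithm 1 with the constraints (5) attains the upper bound.*

**Corollary 1.** *In the setting of Theorem 1, with $n\geq2$:*

1. *If $k=2$, then $\mathcal R_n\asymp1$. If all $\mu_j$ are multiples of $1/b$ for an integer $b\geq1$, then $\mathcal R_n\ge cb^{-\beta}$ for all $n$.*
2. *If $k=3$, then $\mathcal R_n\ge c\sqrt{\log n/n}$, even when $\mu_3$ depends on $n$. This rate is attained whenever $\inf_m m\langle m\mu_3\rangle>0$, for example at $\mu_3=(\sqrt5-1)/2$.*
3. *If $k=3$, then for almost every $\mu_3$ the bound $\sqrt n\,\mathcal R_n=O(\log^{1+s}n)$ holds for every $s>0$ and fails for $s=0$.*
4. *A fixed design has $\mathcal R_n\asymp n^{-1/2}$ if and only if $\Sigma(\infty)<\infty$. For $k\ge4$, this holds for almost every design.*

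In particular, a third site placed midway between the first two does not give consistency.

### 3.3 How the rate is attained

Absorbing a translation into $T$, we may assume $G(0)=\tau$. Let $\mathcal G_0$ consist of the members of $\mathcal G$ translated in this way. For a candidate $\tilde G\in\mathcal G_0$ with density $\tilde g$, define the residuals
$$r_j(z;\tilde G)=\frac{\hat R_j(\tilde G(z))-\tilde G(z-\mu_j)}{\tilde g(z-\mu_j)},\qquad z\in I=[0,3],$$
and write $r(\tilde G)=(r_2,\dots,r_k)$. If $\tilde G=G\circ(\mathrm{id}+h)$, then $r_j$ is approximately $D_jh$ plus noise. We therefore build an operator that recovers $h$ from its differences on the bounded window $I$.

Fix a smooth function $S$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Put
$$\chi=D_2S,\qquad a_j=\chi(\cdot-\mu_j),\qquad b_j=(D_jS)(\cdot-1).$$
These functions are supported in $[0,5/2]$. Fix also a smooth even $\omega:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-1,1)$.

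Write $e_m(z)=\exp(2\pi imz)$, and let $j(m)=j(-m)$ maximize $\langle m\mu_j\rangle$. For a real cutoff $M\le M_n$, define
$$c_m[r]=\frac{\int(a_jr_j-b_jr_2)\,e_{-m}}{1-e_{-m}(\mu_j)}\bigg|_{j=j(m)},\qquad 
\mathcal L[r]=\sum_{0<|m|<M}\omega(m/M)\,c_m[r]\,(e_m-1).\tag{4}$$

In Step 2 of Algorithm 1, take $M=\gamma M_n$ and choose $\hat G\in\mathcal G_0$ with
$$\max_j\sup_I|r_j(\cdot\,;\hat G)|\le\frac K{\sqrt n},\qquad 
\big\|\mathcal L[r(\hat G)]\big\|_{L^2[0,1]}+\big|\mathcal L[r(\hat G)](t)\big|\le K\varepsilon_n.\tag{5}$$
Here $K$ is a large constant and $\gamma$ a small one, both fixed in the proof.

In practice the $\mu_j$ are estimated, so their exact arithmetic is unknown. This does not affect the rate.

**Corollary 2.** *Run the algorithm with values $\hat\mu_j,\hat t\in[0,1]$ that are independent of the HF sample, where $\hat\mu_1=0$ and $\hat\mu_2=1$. Conditionally on these values lying within $B/\sqrt n$ of $\mu_j,t$, the upper bound of Theorem 1 holds with the $\varepsilon_n$ of the true design.*

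When $W^L$ has finite variance, $O(n)$ LF runs at each site and at the target give this accuracy with any prescribed probability.

## 4 Faster rates via heteroscedasticity

When $\sigma$ varies, the maps $\phi_j$ generally fail to commute, and the small divisors disappear. It then suffices to choose $\hat G\in\mathcal G$ with
$$\max_j\sup_{z\in I'}\big|\hat R_j(\hat G(z))-\hat G(\phi_j(z))\big|\le K/\sqrt n,\tag{6}$$
for a large compact interval $I'$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

1. *Let $k=3$, and suppose the points $(\mu_j,\sigma_j)$ are not collinear. Let $\mathcal K\subset\mathbb R\times(0,\infty)$ be compact. There are $I',K,C$, independent of $n,T,G$, such that with probability at least $1-\eta$, Algorithm 1 satisfies $\ell(\hat q,x)\le C/\sqrt n$ simultaneously for all $x$ with $(\mu(x),\sigma(x))\in\mathcal K$. This rate is optimal.*
2. *If all sites lie on a line in the $(\mu,\sigma)$ plane and the target does not, then $q_\tau(x)$ is not identified.*

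Two sites always lie on a line, so three are needed for targets in general position.

## 5 Discussion

Under a covariate-free level, an unknown response scale raises the number of HF sites needed for the parametric rate from one to three or four. Heteroscedasticity in the simulator helps, because it separates changes of level from changes of scale. Without it, the sites should avoid simple rational ratios.

Our results concern statistical rates. The constraints (5) use $\beta$ and $B$, and we give neither an efficient solver nor experiments. The linearization uses $M_n^2\le\sqrt n$, so the case $\beta<2$ remains open. We have also not treated levels that vary with $x$, or sites and a target lying on one non-horizontal line.

## Appendix A Technical proofs

### A.1 Hölder classes and basic bounds

The norm $\|f\|_{\beta,J}$ is the sum of the suprema on $J$ of the derivatives of $f$ up to order $\nu=\lceil\beta\rceil-1$, plus the $(\beta-\nu)$-Hölder constant of $f^{(\nu)}$. Since $\beta\ge2$, the densities in Assumption 2 are uniformly Lipschitz. The envelopes bound $|G^{-1}(\tau)|$, so $\mathcal G_0$ satisfies Assumption 2 with a larger $B$.

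Constants never depend on $n$, $M$, $T$, $G$ or $t$. The loss is at most one, and every claimed upper bound is at least $n^{-1/2}$. In proving upper bounds we may therefore assume that $n$ exceeds any given constant.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(\|\hat F_j-F_j\|_\infty>\xi)\le2\exp(-2n\xi^2)$. We fix $\xi=C/\sqrt n$ so that
$$\Omega=\{\max_j\|\hat F_j-F_j\|_\infty\le\xi\}$$
has probability at least $1-\eta/2$. Define the noise
$$N_j(z)=\hat R_j(G(z))-G(\phi_j(z)).$$

**Lemma 1.** *Let $J$ be a compact interval. The following hold uniformly over $G,\tilde G$ satisfying Assumption 2.*

1. *The map $\kappa=G^{-1}\circ\tilde G$ has $\|\kappa\|_{\beta,J}\le C$ and $\kappa'\ge c$ on $J$.*
2. *On $\Omega$, for $z\in J$, both $|T^{-1}\hat Q_1(G(z))-z|$ and $|N_j(z)|$ are at most $C/\sqrt n$.*

*Proof.* The lower envelope gives $\tilde G(J)\subset[c,1-c]$. The upper envelope then bounds $\kappa$ on $J$. All densities involved are thus bounded above and below, and part 1 follows by differentiating $\kappa'=\tilde g/g(\kappa)$ repeatedly.

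On $\Omega$ we have $|F_1(\hat Q_1(v))-v|\le\xi$ for all $v$. Hence $z'=T^{-1}\hat Q_1(G(z))$ satisfies $|G(z')-G(z)|\le\xi$, and so $|z'-z|\le C\xi$. Finally, $\hat R_j(G(z))=\hat F_j(T(z'))$ is within $\xi$ of $G(\phi_j(z'))$. ∎

### A.2 Bounds for the inversion operator

Throughout this subsection, $\sigma\equiv1$, $G\in\mathcal G_0$ and $1\le M\le M_n$. For periodic $p$, let $\|p\|$ denote its $L^2[0,1]$ norm.

**Lemma 2.** *Let $t\in[0,1]$.*

1. *If $\|h\|_{\beta,[-1,3]}\le C$ and $h(0)=0$, then, with $Dh=(D_jh)_j$,*
$$|\mathcal L[Dh](t)-h(t)|\le C\big(M^{-\beta}+\sup_I|D_2h|\big).$$
2. *The functional $r\mapsto\mathcal L[r](t)$ is a sum of at most $2k$ terms $\int a\,p'\,r_j$. In each term, $a$ is one of the functions $a_l,-b_l$, and $p$ is a real trigonometric polynomial of degree less than $M$ with $\|p\|\le\sqrt n\,\varepsilon_n$.*

*Proof.* Let $H=\sum_{l\in\mathbb Z}(\chi h)(\cdot+l)$. This function is 1-periodic, has bounded $\beta$-Hölder norm, and has Fourier coefficients $H_m=\int\chi h\,e_{-m}$. On $[0,1]$ we have $\chi(z)+\chi(z+1)=1$, so
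$$H(z)=h(z)+\chi(z+1)\,D_2h(z+1).\tag{7}$$
Changing variables, and using $b_j-b_j(\cdot+1)=-D_j\chi$, gives
$$\int a_j\,D_jh\;e_{-m}=\int a_jh\,e_{-m}-e_{-m}(\mu_j)H_m,\qquad 
\int b_j\,D_2h\;e_{-m}=-\int(D_j\chi)\,h\,e_{-m}.$$
Since $a_j+D_j\chi=\chi$, subtraction yields $c_m[Dh]=H_m$.

Thus $\mathcal L[Dh](t)=\bar H(t)-\bar H(0)$, where $\bar H(t)=\int H(t-y/M)\check\omega(y)\,dy$ and $\check\omega$ is the inverse Fourier transform of $\omega$. This kernel is a Schwartz function with integral one and vanishing higher moments. Taylor's theorem gives $\|\bar H-H\|_\infty\le CM^{-\beta}$, and (7) proves part 1.

For part 2, write $\mathcal L[r](t)=\sum_j\int p_j'\,(a_jr_j-b_jr_2)$ with
$$p_j=\sum_{\substack{0<|m|<M\\ j(m)=j}}\frac{\omega(m/M)\,(e_m(t)-1)}{-2\pi im\,(1-e_{-m}(\mu_j))}\;e_{-m}.$$
We have $|1-e_{-m}(\mu_j)|\ge4\langle m\mu_j\rangle$. Parseval's identity and (2) give $\|p_j\|\le\Sigma(M_n)\le\sqrt n\,\varepsilon_n$. ∎

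The next lemma applies the decomposition of Chernoff and Savage (1958) to a rank statistic with a rapidly oscillating score.

**Lemma 3.** *For every $t\in[0,1]$, $\ \mathbb E\big[\mathbf 1_\Omega\,\mathcal L[r(G)](t)^2\big]\le C\varepsilon_n^2$.*

*Proof.* By Lemma 2, it suffices to show $\mathbb E[\mathbf 1_\Omega Z^2]\le C\|p\|^2/n$ for $Z=\int ap'\,r_j(\cdot\,;G)$. Substituting $v=G(z)$ gives
$$Z=\int\psi\,(\hat R_j-R_j)\,dv,\qquad \psi(G(z))=\frac{a(z)p'(z)}{g(z)\,g(z-\mu_j)}.$$
The function $\psi$ is Lipschitz and supported in some $[c,1-c]$. It satisfies $\|\psi\|_2\le CM\|p\|$ and $\|\psi'\|_2\le CM^2\|p\|$.

Let $\Psi(s)=\int_s^1\psi\,dv$ and $\Psi_1(s)=\int_s^1\psi\,dR_j$. Then
$$\Psi(G(z))=\int_z^\infty \frac{ap'}{g(\cdot-\mu_j)},\qquad \Psi_1(G(z))=\int_z^\infty\frac{ap'}{g}.$$
Integration by parts bounds both by $C(|p(z)|\mathbf 1_I(z)+\|p\|)$. Hence
$$\int\Psi^2\,dR_j+\int_0^1\Psi_1^2\,ds\le C\|p\|^2.\tag{8}$$

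Let $\mathbb U$ be the empirical CDF of the uniform variables $U_i=F_1(Y_{1i})$. The variables $V_i=F_1(Y_{ji})$ have CDF $R_j$ and are independent of $\mathbb U$. Almost surely there are no ties, so $\hat R_j(v)=n^{-1}\sum_i\mathbf 1\{\mathbb U(V_i)<v\}$. Therefore $Z=Z_1+Z_2+Z_3$, where
$$\begin{aligned}
Z_1&=\frac1n\sum_i\Psi(\mathbb U(V_i))-\int\Psi(\mathbb U)\,dR_j,\\
Z_2&=-\int\psi(s)\,(\mathbb U(s)-s)\,dR_j(s)=-\frac1n\sum_i\{\Psi_1(U_i)-\mathbb E\Psi_1(U_i)\},\\
Z_3&=\int\{\Psi(\mathbb U(s))-\Psi(s)+\psi(s)(\mathbb U(s)-s)\}\,dR_j(s).
\end{aligned}$$
By (8), $\mathbb EZ_2^2\le C\|p\|^2/n$.

Now suppose $\|\mathbb U-\mathrm{id}\|_\infty\le\xi$, as holds on $\Omega$. Then $|\Psi(\mathbb U(s))-\Psi(s)|\le\int_{-\xi}^\xi|\psi(s+y)|\,dy$, and the integrand of $Z_3$ is at most $\xi\int_{-\xi}^\xi|\psi'(s+y)|\,dy$ in absolute value. Both bounds vanish outside $[c/2,1-c/2]$, and $R_j'\le C$ on that interval. Consequently,
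$$\mathbb E[Z_1^2\mid\mathbb U]\le\frac Cn\big(\|p\|^2+\xi^2\|\psi\|_2^2\big),\qquad |Z_3|\le C\xi^2\|\psi'\|_2\le\frac{CM^2\|p\|}{n}.$$
Since $M^2\le\sqrt n$ by (2), the claim follows. ∎

The following linearization is deterministic on $\Omega$, so it applies to a candidate chosen from the data.

**Lemma 4.** *On $\Omega$, let $\tilde G\in\mathcal G_0$ satisfy the first constraint in (5). Put $\kappa=G^{-1}\circ\tilde G=\mathrm{id}+h$ and $\delta=\|h\|_{L^2[0,1]}$. Then*
$$\sup_{[0,1]}\big|\mathcal L[r(\tilde G)]-\mathcal L[r(G)]-h\big|\le C_K\big(M^{-\beta}+\varepsilon_nM^2\delta\big).$$

*Proof.* Constants in this proof may depend on $K$. Note that $h(0)=0$.

*Step 1: preliminary bounds.* By definition,
$$\tilde g(z-\mu_j)\,r_j(z;\tilde G)=N_j(\kappa(z))+G(\kappa(z)-\mu_j)-G(\kappa(z-\mu_j)).\tag{9}$$
The two arguments of $G$ differ by $D_jh(z)$. Lemma 1 and the constraint give
$$\sup_I|D_jh|\le Cn^{-1/2}.\tag{10}$$
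Taking $j=2$ shows that $\|h\|_2\le C(\delta+n^{-1/2})$, where norms of $h$ and its derivatives are now over $[-1,3]$. It also shows that $|h(3)|\le Cn^{-1/2}$, so $\kappa(I)\supset[0,5/2]$.

Lemma 1 bounds $h''$. The interpolation inequality $\|h'\|_2\le C(M\|h\|_2+M^{-1}\|h''\|_2)$ and the bound $M^2\le\sqrt n$ give
$$M\|h\|_2+\|h'\|_2+n^{-1/2}\le C\Delta,\qquad \Delta:=M\delta+M^{-1}.\tag{11}$$

*Step 2: expansion of the residual.* Since $g$ is Lipschitz and $\tilde g=g(\kappa)\kappa'$, (9) and (10) imply
$$r_j(z;\tilde G)=D_jh(z)+\frac{N_j(\kappa(z))}{\tilde g(z-\mu_j)}+O\Big(\frac{|h'(z-\mu_j)|+n^{-1/2}}{\sqrt n}\Big).$$
Take a term $f=ap'$ from Lemma 2. It satisfies $\|f\|_2\le CM\|p\|$ and $\|f'\|_2\le CM^2\|p\|$. By (11), the remainder above integrates against $f$ to at most $Cn^{-1/2}M\|p\|\Delta$.

*Step 3: change of coordinate in the noise.* Because $\kappa(I)$ contains the support of $f$,
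$$\int f\,r_j(\cdot\,;G)=\int_I N_j(\kappa)\,\frac{f(\kappa)\,\kappa'}{g(\kappa-\mu_j)}.$$
By Lemma 1 and (10), this differs from $\int_I N_j(\kappa)f/\tilde g(\cdot-\mu_j)$ by at most
$$\frac C{\sqrt n}\int_I\Big\{|f(\kappa)-f|+|f|\big(|h'|+|h'(\cdot-\mu_j)|+n^{-1/2}\big)\Big\}.$$
For $s\in[0,1]$, the map $z\mapsto z+sh(z)$ has derivative at least $c$. Hence
$$\int_I|f(\kappa)-f|\le\int_0^1\!\!\int_I|h(z)|\,|f'(z+sh(z))|\,dz\,ds\le C\|h\|_2\|f'\|_2.$$
By (11), the difference is again at most $Cn^{-1/2}M\|p\|\Delta$.

*Step 4: conclusion.* Summing over the terms and using $\|p\|\le\sqrt n\,\varepsilon_n$ gives
$$\big|\mathcal L[r(\tilde G)]-\mathcal L[r(G)]-\mathcal L[Dh]\big|\le C\varepsilon_n(M^2\delta+1).$$
Apply part 1 of Lemma 2, together with (10) and $n^{-1/2}\le\varepsilon_n\le M^{-\beta}$. ∎

### A.3 Proof of Theorem 1

*Upper bound.* By Lemma 1, the true $G$ satisfies the first constraint in (5) on $\Omega$ once $K$ is large. By Lemma 3, Fubini's theorem and Markov's inequality, the probability that $\Omega$ holds and $G$ violates the second constraint is at most $C/K^2$. Fix $K$ so that this is at most $\eta/2$. The choice does not depend on $M$.

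Next fix $\gamma\in(0,1]$ with $C_K\gamma^2\le1/2$. If $\gamma M_n<1$, then $\varepsilon_n>\gamma^\beta$ and there is nothing to prove. Otherwise, $M=\gamma M_n$ satisfies $\varepsilon_nM^2\le\gamma^2$.

With probability at least $1-\eta$, the event $\Omega$ holds and both $G$ and $\hat G$ satisfy (5). Lemma 4 with $\tilde G=\hat G$ then gives
$$\max\{\delta,|h(t)|\}\le(2K+C_K\gamma^{-\beta})\,\varepsilon_n+\delta/2.$$
Hence $\delta\le C\varepsilon_n$, and then $|h(t)|\le C\varepsilon_n$.

The output is $\hat q=\hat Q_1(G(t+h(t)))$, so Lemma 1 yields $|T^{-1}(\hat q)-t|\le C\varepsilon_n$. Therefore
$$\ell(\hat q,x)=|G(T^{-1}(\hat q)-t)-G(0)|\le C\varepsilon_n.$$

*Lower bound.* Put $s=(M_n+1)^{-\beta}$. Maximality of $M_n$ gives $\sum_{m\le M_n}(nm^2d_m^2)^{-1}>s^2$. We can therefore choose weights with
$$0\le w_m\le(nm^2d_m^2)^{-1},\qquad \sum_{m\le M_n}w_m=s^2.$$
For a small constant $\theta>0$, define
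$$h(z)=\frac\theta s\sum_{m\le M_n}w_m(1-\cos2\pi mz),\qquad \kappa=\mathrm{id}+h.$$
Then $h(0)=0$ and $\|h\|_{\beta,\mathbb R}\le C\theta sM_n^\beta\le C\theta$. The mean of $h$ is $\theta s$, so $h(t)\ge\theta s$ for some $t\in[0,1]$. Since $D_jh$ has mean zero, Parseval's identity gives
$$\|D_jh\|^2\le\|D_jh'\|^2\le\frac{C\theta^2}{s^2}\sum_mw_m^2m^2d_m^2\le\frac{C\theta^2}n.\tag{12}$$

Let $G_0$ be the standard logistic CDF shifted so that $G_0(0)=\tau$, and let $g_0$ be its density. Compare
$$(T,G)=(\mathrm{id},G_0)\qquad\text{and}\qquad(T,G)=(\kappa,G_0\circ\kappa).$$
For small $\theta$ and $B\ge B_0$, both satisfy Assumption 2. Their target quantiles are $t$ and $t+h(t)$.

Under the two models, $\kappa^{-1}(Y_{ji})$ has densities
$$g_0(\kappa(z)-\mu_j)\,\kappa'(z)\qquad\text{and}\qquad g_0(\kappa(z-\mu_j))\,\kappa'(z-\mu_j).$$
Both are at most $C\exp(-|z|)$. Since $|(\log g_0)'|\le1$, their ratio differs from one by at most $C(|D_jh|+|D_jh'|)$. By periodicity and (12), their $\chi^2$ divergence is at most $C\theta^2/n$. For small $\theta$, the laws of the full sample are thus within $1/2$ in total variation.

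Consequently, under one of the two models, any estimator falls on the wrong side of $t+h(t)/2$ with probability at least $1/4>\eta$. In both models, the HF density at the target is bounded below on $[t,t+h(t)]$. On that event the loss is at least $c\,h(t)\ge c'\varepsilon_n$. ∎

### A.4 Proof of Corollary 1

*Part 1.* If all $\mu_j$ are multiples of $1/b$, then $d_b=0$ and so $M_n\le b$. The case $k=2$ has $b=1$.

*Part 2.* By Dirichlet's theorem, for every integer $L\geq1$ some $m\le L$ has $d_m\le1/L$. Since $m^{-2}\ge\frac23\sum_{L\ge m}L^{-3}$,
$$\Sigma(M)^2\ge\frac23\sum_{L<M}L^{-3}\sum_{m\le L}d_m^{-2}\ge\frac23\sum_{L<M}\frac1L\ge\frac23\log M.$$
In (3), either $M\le n^{1/(4\beta)}$ and the second term is at least $n^{-1/4}$, or the first term is at least $c\sqrt{\log n/n}$. This proves the lower bound.

If $d_m\ge c/m$ for all $m$, the points $m\mu_3$, $0\le m\le L$, are $c/L$-separated modulo one. Hence $\sum_{m\le L}d_m^{-2}\le CL^2$, and each dyadic block contributes $O(1)$ to $\Sigma^2$. Take $M=n$ in (3). Every quadratic irrational satisfies the hypothesis, by Liouville's inequality.

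*Part 3.* Let $\mu_3$ be uniform and put $l_m=\log^{1+s}(m+1)$. Since $\mathbb P(d_m\le y)\le2y$,
$$\mathbb E\min\{1,(ml_md_m)^{-2}\}\le4/(ml_m).$$
This is summable for $s>0$. Thus $\sum_m(ml_md_m)^{-2}<\infty$ almost surely, so $\Sigma(n)=O(l_n)$. Again take $M=n$ in (3).

If $\sqrt n\,\varepsilon_n=O(\log n)$, then $M_n\ge cn^{1/(4\beta)}$, and (2) forces $\Sigma(M)=O(\log M)$. This fails almost everywhere, because Khinchin's theorem gives $\liminf_m m\log m\,\langle m\mu_3\rangle=0$ for almost every $\mu_3$.

*Part 4.* If $\Sigma(\infty)<\infty$, let $M\to\infty$ in (3), and recall that $\varepsilon_n\ge n^{-1/2}$. Conversely, if $\varepsilon_n=O(n^{-1/2})$, then $M_n\to\infty$ and (2) bounds $\Sigma(M_n)$.

For uniform $(\mu_3,\mu_4)$ we have $\mathbb P(d_m\le y)\le4y^2$, whatever the other sites are. Hence
$$\mathbb E\min\{1,(md_m)^{-2}\}\le Cm^{-2}\log(2m).$$
This is summable, so $\Sigma(\infty)<\infty$ almost surely. ∎

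### A.5 Proof of Corollary 2

Repeat the upper-bound proof with $\hat\mu_j$ in place of $\mu_j$, and with $N_j(z)=\hat R_j(G(z))-G(z-\hat\mu_j)$. Identity (9) still holds.

The noise gains the deterministic term $G(\cdot-\mu_j)-G(\cdot-\hat\mu_j)$. This term and its derivative are $O(n^{-1/2})$. Lemma 1 is therefore unchanged, and integration by parts shows that the term adds $O(\|p\|/\sqrt n)$ to $Z$ in Lemma 3. Replacing $t$ by $\hat t$ adds $O(n^{-1/2})$ to the loss. The loss is thus $O(\hat M_n^{-\beta})$, where hats denote quantities computed from the $\hat\mu_j$.

It remains to compare $\hat M_n$ with $M_n$. Let $\theta=(2B)^{-1/2}$. For $m<\theta M_n$, (2) gives
$$d_m\ge\frac1{m\,\Sigma(M_n)}\ge\frac{M_n^2}{m\sqrt n}\ge\frac{2Bm}{\sqrt n}.$$
Since $|\hat d_m-d_m|\le Bm/\sqrt n$, we get $\hat d_m\ge d_m/2$. So $M'=\max\{1,\lfloor\theta M_n\rfloor\}$ satisfies
$$(M')^\beta\,\hat\Sigma(M')\le2\theta^\beta\sqrt n\le\sqrt n.$$
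Hence $\hat M_n\ge M'\ge\theta M_n/2$. ∎

### A.6 Proof of Theorem 2

Direct computation shows that $\phi_2$ and $\phi_3$ commute exactly when $\mu_2(\sigma_3-1)=\mu_3(\sigma_2-1)$. This says that their parameters are collinear with $(0,1)$.

*Part 1.* The commutator of $\phi_2$ and $\phi_3$ is a translation by some $b\ne0$. One of $\phi_2^{\pm1},\phi_3^{\pm1}$ has slope $\lambda>1$. Choose a compact interval $J$ of length at least $|b|$ that contains $w$ and $\mu+\sigma w$ for every $\tau$-quantile $w$ of a member of $\mathcal G$ and every $(\mu,\sigma)\in\mathcal K$.

Follow the expanding map by suitable powers of the translation. This gives a finite set $\mathcal W$ of words in $\phi_2^{\pm1},\phi_3^{\pm1}$, all of slope $\lambda$, such that each $z\in J$ has $\phi(z)\in J$ for some $\phi\in\mathcal W$. Let $I'$ contain $J$ and its images under all partial products of these words.

For large $K$, Lemma 1 shows that $G$ satisfies (6) on $\Omega$, so a solution $\hat G$ exists. Put $\kappa=G^{-1}\circ\hat G=\mathrm{id}+h$. By (6) and Lemma 1,
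$$|\phi_j\circ\kappa-\kappa\circ\phi_j|\le C/\sqrt n\quad\text{on }I'.$$
The $\phi_j$ are affine, so this bound passes to their inverses and then, by the triangle inequality, to every $\phi\in\mathcal W$ on $J$. For such a word,
$$\phi(\kappa(z))-\kappa(\phi(z))=\lambda h(z)-h(\phi(z)).$$
Choosing $\phi$ with $\phi(z)\in J$ gives $\lambda\sup_J|h|\le\sup_J|h|+C/\sqrt n$. Hence $\sup_J|h|\le C/\sqrt n$.

Since $\kappa(\hat G^{-1}(\tau))=G^{-1}(\tau)$, it follows that $|\hat G^{-1}(\tau)-G^{-1}(\tau)|\le C/\sqrt n$. Lemma 1 now gives, uniformly over $\mathcal K$,
$$T^{-1}(\hat q)=\mu(x)+\sigma(x)G^{-1}(\tau)+O(n^{-1/2}),$$
which bounds the loss.

For optimality, take $G=G_0$ and compare $T=\mathrm{id}$ with $T=\mathrm{id}+\theta/\sqrt n$. Each observation has $\chi^2$ divergence $O(\theta^2/n)$, and the two-point argument of Section A.3 applies.

*Part 2.* Pick a point $(\mu_*,\sigma_*)\ne(0,1)$ on the line and close to $(0,1)$, and let $A(z)=(z-\mu_*)/\sigma_*$. Then $A$ commutes with every $\phi_j$, but not with $\phi_x(z)=(z-\mu(x))/\sigma(x)$.

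The models $(\mathrm{id},G_0)$ and $(A,G_0\circ A)$ both satisfy Assumption 2. They give the same law at every site, since $G_0\circ A\circ\phi_j\circ A^{-1}=G_0\circ\phi_j$. Their target quantiles are $\phi_x^{-1}(0)$ and $(A\circ\phi_x^{-1}\circ A^{-1})(0)$. These are values of two distinct affine maps with equal slopes, so they differ. ∎
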